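# Decoy Committees: a Bicriteria Polynomial-Time Approximation Scheme for Micro-Data Disclosure with Publicly-Known Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a public algorithm selects one of $n$ generalizations of a table, the selection itself leaks information. General remedies such as the $k$-jump strategy enumerate the tables that an adversary considers possible. They take exponential time and have no approximation guarantee.

We give a randomized public algorithm that is exactly safe and has such a guarantee. It accepts any list of generalization functions and any privacy property given by polynomially many bounded linear tests on the adversary's posterior. The adversary's prior must be known and efficiently samplable within a permutation set, as the usual uniform prior is. For fixed $\varepsilon,\gamma>0$, the algorithm runs in expected polynomial time. Its utility, scaled to $[0,1]$ and averaged over the prior, is at most $\varepsilon$ below that of any algorithm that passes the tests with margin $\gamma$.

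A variant, slower by a factor $n^{O(\log\log n)}$, uses only the order of the functions. Against this variant, no algorithm with margin $\gamma$ wins more often than it loses, up to $\varepsilon$. Finally, for black-box algorithms, the margin cannot be dropped, and the exponent of $n$ must grow as $\varepsilon=\gamma$ tends to zero.

## 1 Introduction

An owner of micro-data wants to publish an informative generalization of a table without revealing anyone's sensitive value. This becomes much harder when the adversary knows how the generalization is selected [2, 3].

Table 1 gives an example. The function $g_1$ forms two groups, and the less useful $g_2$ forms one. A release shows the multiset of conditions in each group. We require 2-diversity: no person may be linked to a condition with probability above $1/2$.

| Name | Age | Condition | Group under $g_1$ | Group under $g_2$ |
|---|---|---|---|---|
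| Ana | 23 | flu | 20–29 | 20–49 |
| Ben | 27 | flu | 20–29 | 20–49 |
| Cho | 41 | asthma | 40–49 | 20–49 |
| Dev | 43 | gout | 40–49 | 20–49 |
| Eli | 46 | ulcer | 40–49 | 20–49 |
| Fay | 48 | anemia | 40–49 | 20–49 |

*Table 1: A Table and Two Groupings*

Among the rearrangements of these six values, $g_1$ fails only when Ana and Ben both have flu. An algorithm that uses $g_2$ exactly in that case exposes both of them.

As a repair, the owner might also use $g_2$ when Cho and Dev have flu. This makes $g_2$ safe but damages $g_1$. If $g_1$ now shows both cases of flu in the older group, five pairs remain possible, and Eli belongs to three of them. A better repair uses $g_2$ with probability $1/6$ whenever both cases are in the older group. Every release is then safe.

Thus a table needs other tables to serve as its decoys, and different releases compete for the same decoys. Liu, Wang, Zhang and Zhu [1] handle this dependence by recursively computing *disclosure sets*, the sets of tables that lead to a given release. Their $k$-jump strategy shortens the recursion. Its cost is $O(\max_p^{\,n/k})$, where $\max_p$ can be $N!$ for a table of $N$ records. They also show that different $k$-jump algorithms have incomparable utility. They leave open the design of more efficient algorithms based on secret choices, and the study of average-case utility.

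We address the question behind these problems: can an efficient public algorithm be safe and nearly as useful as the best safe algorithm? We make three contributions.

1. **An approximation scheme (Theorem 1).** For bounded linear privacy tests and a samplable prior, we give an exactly safe algorithm running in expected polynomial time. Its average utility is within any fixed $\varepsilon$ of the best achievable with any fixed privacy margin $\gamma$. The competitor may be randomized and may take unlimited time. For example, for fixed $l$, our algorithm keeps the adversary's confidence at most $1/l$ and competes with all algorithms that keep it at most $(1-\gamma)/l$.
2. **A majority winner (Theorem 2).** Safe algorithms can be incomparable table by table. Nevertheless, one safe algorithm wins at least as often as it loses, up to $\varepsilon$, against every competitor with margin $\gamma$. It needs no numerical utility measure, and its dependence on $n$ is $n^{O(\log\log n)}$.
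3. **Limits (Theorem 4).** For algorithms that use the instance as a black box, as ours do, a margin is necessary and no fully polynomial scheme exists.

Our algorithm never computes a disclosure set. It hides the real table in a small random *committee* of decoys and solves the disclosure problem for that committee. The main difficulty is to draw decoys from the right distribution, since that distribution depends on how all other releases use them.

Section 2 discusses earlier work, and Section 3 gives the model and the main theorems. Section 4 defines the algorithm and proves it safe. Sections 5 and 6 treat utility and complexity. Section 7 covers further privacy requirements, and Section 8 concludes.

## 2 Related Work

### 2.1 Disclosure with Publicly-Known Algorithms

Wong et al. [3] and Zhang, Jajodia and Brodsky [2] showed that knowledge of the algorithm can defeat properties such as $l$-diversity [7]. The latter authors proved that exact optimization is NP-hard and gave algorithms for restricted cases. The $k$-jump strategy [1] allows arbitrary privacy properties, at exponential cost.

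Efficient safe algorithms are known for $l$-diversity [4, 5]. They construct their groups by particular procedures. Cormode et al. [6] bound the adversary's gain for certain classes of algorithms. We know of no earlier efficient method that takes an arbitrary list of functions and approximates the optimum over all safe algorithms, with or without a margin.

### 2.2 Information Design

Dughmi and Xu [9] introduced the device on which our safety proof rests. They insert the true state at a random position among independent samples and solve a linear program on the sample. Their bicriteria scheme for Bayesian persuasion is polynomial in the number of signals. Constraints on posteriors are studied in [10].

In our problem there can be exponentially many signals, and a table may send only its own generalizations. Independent samples from the prior then typically share no generalization, so they cannot hide one another.

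### 2.3 Local Algorithms and Other Techniques

Local algorithms approximate matchings with a number of queries polynomial in the degree [11, 12]. Closest to our implementation is the work of Cohen and Roghani [13]. They design iterative updates that can be sampled exactly by recursion, and obtain $\Delta^{O(1/\varepsilon)}$ queries for bipartite graphs of degree $\Delta$. Here a table can share releases with exponentially many others, and each release carries many constraints that must hold exactly. Our lower bound is a reduction from a theorem of Behnezhad, Roghani and Rubinstein [14].

We also use multiplicative weights [15], queue lengths as prices [16], and Bernoulli races [17]. The idea of saving a factor $\log\log n$ in depth through large multiplicative steps comes from distributed algorithms [18]. Our majority criterion is that of maximal lotteries [19] and popular mixed matchings [20], and we reach it by an approachability argument [21].

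## 3 The Model

Table 2 collects the notation.

| Symbol | Meaning |
|---|---|
| $T$, $\mu$ | Possible tables and the adversary's prior |
| $g_1,\dots,g_n$ | Generalization functions |
| $o(t,i)$, $per(o)$ | A release and its permutation set |
| $q(i\mid t)$ | Probability of using $g_i$ on table $t$ |
| $c_1,\dots,c_m$ | Privacy tests, with values in $[-1,H]$ |
| $u(t,i)$, $U(q)$ | Utility and average utility |

*Table 2: Notation*

### 3.1 The Basic Model

A table assigns to each of $N$ individuals $x$ a sensitive value $t(x)\in S$. The quasi-identifiers are public. The adversary has a prior $\mu$ that is positive on a finite set $T$ of tables. In [1], $T$ consists of the rearrangements of one multiset of values, and $\mu$ is uniform.

The functions $g_1,\dots,g_n$ are arbitrary maps on $T$. A *release* is a pair $o=o(t,i)=(i,g_i(t))$, and its *permutation set* is $per(o)=\{t'\in T:g_i(t')=g_i(t)\}$.

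On input $t$, an algorithm $q$ outputs $o(t,i)$ with probability $q(i\mid t)$. With the remaining probability it outputs $\emptyset$, meaning that nothing is disclosed. The adversary knows the algorithm and observes only its output.

Each choice has a utility $u(t,i)\in[0,1]$, and $\emptyset$ has utility zero. The *average utility* is
$$U(q)=\sum_{t}\mu(t)\sum_i q(i\mid t)\,u(t,i).$$

### 3.2 Safe Algorithms

A privacy property is a list of tests $c_1,\dots,c_m:T\to[-1,H]$, where $H\ge1$. Each test must have nonpositive posterior mean.

**Definition 1 (Safety).** For $\gamma\ge 0$, an algorithm $q$ is *$\gamma$-safe* if, for every release $o$ with index $i$ and every test $c_\alpha$,
$$\sum_{t\in per(o)}\mu(t)\,q(i\mid t)\,\bigl(c_\alpha(t)+\gamma\bigr)\le0 .$$
It is *safe* if it is $0$-safe. We write $\mathrm{OPT}_\gamma$ for the maximum of $U(q)$ over all $\gamma$-safe $q$.

For deterministic $q$ and uniform $\mu$, the posterior is uniform on the disclosure set, as in [1]. For randomized $q$, it is the Bayesian posterior, as in [4]. Following [1], we impose no condition on $\emptyset$. Section 7.2 shows how to protect this output too.

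For $l$-diversity, use the tests $l\cdot\mathbf 1[t(x)=s]-1$ for all $x$ and $s$. Then $m=N|S|$ and $H\le l$, and $\gamma$-safety bounds the adversary's confidence by $(1-\gamma)/l$.

Our algorithm uses an instance through four *operations*: evaluating $g_i(t)$, evaluating $u(t,i)$, evaluating $c_\alpha(t)$, and sampling from $\mu$ conditioned on $per(o(t,i))$. All values are rational. Let $\tau$ bound the expected time of an operation and the lengths of its arguments and result.

For the uniform prior and a grouping, sampling means shuffling the values inside each group. If $|S|$ is fixed, sampling also takes polynomial time when records are independent with individual distributions, by dynamic programming over histograms. The prior may therefore include correlations between quasi-identifiers and sensitive values.

### 3.3 The Main Results

**Theorem 1.** *For all $\varepsilon,\gamma\in(0,1]$ there is a safe randomized algorithm $q$ with*
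$$U(q)\ge \mathrm{OPT}_\gamma-\varepsilon .$$
*On every table, its expected running time is at most*
$$C(\varepsilon,\gamma,H)\cdot n^{O(1/(\varepsilon\gamma))}\cdot \mathrm{poly}(m,\tau).$$
*The constant in the exponent and the degree of the polynomial are absolute.*

For the second result, sort the functions from most to least useful, as in [1], and give $\emptyset$ the index $n+1$.

**Theorem 2.** *Fix $\varepsilon,\gamma\in(0,1]$ and $H$. There is a safe randomized algorithm $q$, with expected running time $n^{O(\log\log n)}\mathrm{poly}(m,\tau)$ on every table, that has the following property. Let $q^*$ be any $\gamma$-safe algorithm. Draw $t\sim\mu$, and let $i$ and $i^*$ be the indices chosen by independent runs of $q$ and $q^*$ on $t$. Then*
$$\Pr[i^*<i]\le\Pr[i<i^*]+\varepsilon .$$

Both theorems use the same construction. Their proofs are completed in Section 6.1.

## 4 Decoy Strategy

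### 4.1 The Algorithm $a_{decoy}$

A table makes $J$ *trials*. In each trial it proposes one of its releases and joins a committee of tables consistent with that release. The committee accepts some of its members, with weights that satisfy the privacy tests.

Two mechanisms coordinate the committees. A table that has been accepted often acquires a high *price*, which discourages further use of it. A table that would benefit a committee proposes the corresponding release more often in later trials.

**Parameters.** We may assume that $1/\gamma$ is an integer, since decreasing $\gamma$ enlarges the class of competitors. Let $\delta$ be the reciprocal of a positive integer, and let $K\ge2$ be an integer. Choose a multiple $J$ of $K$ and an integer $r$ such that
$$J\ge\frac{\ln n}{\delta\gamma\ln(K+1)},\qquad J\ge\frac{2K}{\delta^2\gamma},\qquad r\ge\frac{32K^2H^2\ln(m+1)}{\delta^2\gamma^2}.\tag{1}$$
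Put $M=J/K+2/(\delta\gamma)$, which is an integer. Then $J\le KM\le(1+\delta)J$, so
$$\theta:=\frac{J}{KM}\in[1-\delta,1].\tag{2}$$

**Histories and prices.** A *history* $h$ is a sequence of pairs $(i,X)$. Here $i$ is a proposed index, and $X\in\{0,1\}$ records acceptance. The *debt* $Q$ of the empty history is zero. Appending $(i,X)$ changes the debt from $Q$ to $(Q+KX-1)_+$, where $z_+=\max(z,0)$. The *price* is
$$\pi(h)=\frac{\delta}{K}\,Q(h).$$

The construction also takes a *score* $f(t,h,i)\in[0,1]$. For Theorem 1, the score is simply $u(t,i)$.

**Committees.** Put $a_0(t)=0$ and $a_\alpha(t)=1+c_\alpha(t)/\gamma$ for $1\le\alpha\le m$, and let $a(t)=(a_0(t),\dots,a_m(t))$. Every coordinate satisfies
$$a_\alpha(t)\ge1-1/\gamma,\qquad |a_\alpha(t)|\le 2H/\gamma.\tag{3}$$

A *committee* for a release $o$ with index $i$ is a list $(t_1,h_1),\dots,(t_r,h_r)$ with all $t_k\in per(o)$. Put $v_k=f(t_k,h_k,i)-\pi(h_k)$ and
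$$\Phi(w,\lambda)=\frac1r\sum_{k=1}^r w_k\bigl(v_k-\lambda\cdot a(t_k)\bigr).$$
Here $w\in[0,1]^r$ maximizes, and the probability vector $\lambda$ on $\{0,\dots,m\}$ minimizes. To *solve* the committee is to compute a saddle point $(w,\lambda)$ by a fixed deterministic polynomial-time linear programming method. Denote its value by $\Phi^*$.

**Levels.** For $j=1,\dots,J+1$ and every table $t$, we define a distribution $D_j(\cdot\mid t)$ on histories of length $j-1$, and a positive distribution $p_j(\cdot\mid t)$ on $\{1,\dots,n\}$. At level 1, the history is empty and $p_1$ is uniform.

Suppose that level $j$ is defined. Let
$$P_j(t,h,i)=\mu(t)\,D_j(h\mid t)\,p_j(i\mid t).$$
A *level-$j$ committee* for $o$ consists of $r$ independent draws of $(t,h)$ from $P_j$ conditioned on $o(t,i)=o$. A *level-$j$ trial* for a pair $(t,h)$ has three steps.

1. Draw $i\sim p_j(\cdot\mid t)$, and then draw a level-$j$ committee for $o(t,i)$.
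2. Replace the member at a uniformly random position $k$ by $(t,h)$, and solve the resulting committee.
3. Set $X=1$ with probability $w_k$, and $X=0$ otherwise. Return $(i,X)$.

Define $D_{j+1}(\cdot\mid t)$ by drawing $h\sim D_j(\cdot\mid t)$ and appending the result of a level-$j$ trial for $(t,h)$.

To update the proposals, define the *gain*
$$G_j(t,i)=\mathbb E\bigl[(f(t,h,i)-\pi(h)-\lambda\cdot a(t))_+\bigr].\tag{4}$$
In this expectation $h\sim D_j(\cdot\mid t)$, and $\lambda$ comes from solving an independent level-$j$ committee for $o(t,i)$, with no member replaced. By (3), the number $b_j(t,i)=\gamma G_j(t,i)$ lies in $[0,1]$. Set
$$p_{j+1}(i\mid t)=p_j(i\mid t)\,\frac{1+Kb_j(t,i)}{Z_j(t)},\qquad Z_j(t)=1+K\sum_{i'}p_j(i'\mid t)\,b_j(t,i').\tag{5}$$

Each level depends only on the preceding one, so the definition is not circular. The distributions are determined by the public instance. We never calculate them, and Section 6.1 shows how to sample them exactly. Table 3 states the algorithm.

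> **Input:** Table $t_0$. **Output:** A release or $\emptyset$.
> 1. Draw $((i_1,X_1),\dots,(i_J,X_J))\sim D_{J+1}(\cdot\mid t_0)$.
> 2. List the releases $o(t_0,i_j)$ with $X_j=1$, keeping repetitions.
> 3. Pad the list with copies of $\emptyset$ to length $M$.
> 4. Return a uniformly random entry.

*Table 3: The Algorithm $a_{decoy}$*

### 4.2 Properties of $a_{decoy}$

**Lemma 1.** *Every solved committee has the following properties.*

- *(a) $\Phi^*=\frac1r\sum_k(v_k-\lambda\cdot a(t_k))_+$, and $\Phi^*\le\frac1r\sum_kw_kv_k$.*
- *(b) $\sum_kw_kc_\alpha(t_k)\le0$ for every test $c_\alpha$.*
- *(c) If $w_k>0$, then $\pi(h_k)\le1/\gamma$.*

*Proof.* The vector $w$ maximizes $\Phi(\cdot,\lambda)$. This gives the equality in (a), and hence $\Phi^*\ge0$. The vector $\lambda$ minimizes $\Phi(w,\cdot)$, so for $0\le\alpha\le m$,
$$\frac1r\sum_kw_k\bigl(v_k-a_\alpha(t_k)\bigr)\ge\Phi^*\ge0 .$$
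Taking $\alpha=0$ completes (a). For $\alpha\ge1$, the bound $v_k\le1$ gives $v_k-a_\alpha(t_k)\le-c_\alpha(t_k)/\gamma$, which proves (b).

Finally, $w_k>0$ implies $v_k\ge\lambda\cdot a(t_k)\ge1-1/\gamma$. Since $v_k\le1-\pi(h_k)$, part (c) follows. □

For a run of the algorithm, let $h^j$ be the history before trial $j$. Write $Q_j=Q(h^j)$ and $\pi_j=\pi(h^j)$. The next lemma shows that step 3 of Table 3 is always possible.

**Lemma 2.** *Every run satisfies $\sum_jX_j\le M$.*

*Proof.* The debt increases only at an acceptance, and then by less than $K$. By Lemma 1(c), acceptance requires $Q_j\le K/(\delta\gamma)$. Thus the debt never exceeds $2K/(\delta\gamma)$. Summing $Q_{j+1}\ge Q_j+KX_j-1$ gives
$$K\sum_jX_j\le J+Q_{J+1}\le KM.\qquad\square$$

In the rest of Sections 4 and 5, expectations over a run include a random input $t\sim\mu$. Given $t$, the proposal $i_j$ is independent of $h^j$. Hence $(t,h^j,i_j)$ has law $P_j$. Write $o_j=o(t,i_j)$.

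**Lemma 3.** *For every release $o$ and every function $\varphi$,*
$$\mathbb E\bigl[X_j\,\varphi(t,h^j)\mid o_j=o\bigr]=\mathbb E\Bigl[\frac1r\sum_kw_k\,\varphi(t_k,h_k)\Bigr],$$
*where the right side refers to a solved level-$j$ committee for $o$.*

*Proof.* Given $o_j=o$, the inserted pair has the same law as each other member and is independent of them. After the replacement, the list is therefore still a level-$j$ committee, and it is independent of the replaced position. Averaging over that position proves the identity. □

**Theorem 3.** *For every score $f$, the algorithm $a_{decoy}$ is safe.*

*Proof.* Each accepted trial is selected with probability exactly $1/M$. For a release $o$ with index $i$, it follows that
$$\sum_{t\in per(o)}\mu(t)q(i\mid t)c_\alpha(t)=\frac1M\sum_{j=1}^J\Pr[o_j=o]\;\mathbb E\bigl[X_jc_\alpha(t)\mid o_j=o\bigr].$$
Every term on the right is nonpositive by Lemmas 3 and 1(b). □

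Safety thus has no failure probability. Sampling error affects only utility.

## 5 Data Utility Comparison

### 5.1 $a_{decoy}$ vs. All $\gamma$-Safe Algorithms

We need one estimate each for the committees, the proposals and the prices.

**Lemma 4.** *For every $j\le J$,*
$$\mathbb E\,G_j(t,i_j)\le\mathbb E\bigl[X_j\,(f(t,h^j,i_j)-\pi_j)\bigr]+\delta/K .$$

*Proof.* Fix a release $o$ with index $i$. For a probability vector $\lambda$, put
$$F(\lambda)=\mathbb E\bigl[(f(t,h^j,i)-\pi_j-\lambda\cdot a(t))_+\mid o_j=o\bigr].$$
Let $\widehat F(\lambda)$ be the corresponding average over a level-$j$ committee for $o$, and let $\widehat\lambda$ be that committee's solution. By (4) and Lemma 1(a),
$$\mathbb E[G_j(t,i_j)\mid o_j=o]=\mathbb E\,F(\widehat\lambda)\le\mathbb E\,\Phi^*+\mathbb E\sup_\lambda\bigl(F(\lambda)-\widehat F(\lambda)\bigr).$$

Let $\sigma_1,\dots,\sigma_r$ be independent uniform signs. We use three standard facts [22, Chapter 26].

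- *Symmetrization.* The last term above is at most $\frac2r\mathbb E\sup_\lambda\sum_k\sigma_k(v_k-\lambda\cdot a(t_k))_+$.
- *Contraction.* Applying a 1-Lipschitz function to each coordinate of a set $V\subset\mathbb R^r$ does not increase $\mathbb E\sup_{z\in V}\sigma\cdot z$. The functions may differ between coordinates.
- *Massart's bound.* If $V$ is finite and its vectors have Euclidean norm at most $R$, then $\mathbb E\max_{z\in V}\sigma\cdot z\le R\sqrt{2\ln|V|}$.

Condition on the committee and apply contraction to the functions $z\mapsto(v_k-z)_+$. A linear function of $\lambda$ is maximized at a vertex, so (3) and (1) give
$$\mathbb E\sup_\lambda(F-\widehat F)\le\frac2r\,\mathbb E\max_{0\le\alpha\le m}\sum_k\sigma_ka_\alpha(t_k)\le\frac{4H}{\gamma}\sqrt{\frac{2\ln(m+1)}r}\le\frac\delta K .$$
By Lemmas 1(a) and 3,
$$\mathbb E\,\Phi^*\le\mathbb E\bigl[X_j(f(t,h^j,i)-\pi_j)\mid o_j=o\bigr].$$
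Averaging over $o$ finishes the proof. □

**Lemma 5.** *For every table $t$ and index $i$,*
$$\sum_{j=1}^JG_j(t,i)\le\delta J+K\sum_{j=1}^J\sum_{i'}p_j(i'\mid t)\,G_j(t,i').$$

*Proof.* Iterate (5), and use $p_1(i\mid t)=1/n$ and $p_{J+1}(i\mid t)\le1$. This gives
$$\sum_j\ln\bigl(1+Kb_j(t,i)\bigr)\le\ln n+\sum_j\ln Z_j(t)\le\ln n+K\sum_j\sum_{i'}p_j(i'\mid t)\,b_j(t,i').$$
By concavity, $\ln(1+Kb)\ge b\ln(K+1)$ for $b\in[0,1]$. Divide by $\gamma\ln(K+1)$, and apply (1) and $\ln(K+1)\ge1$. □

**Lemma 6.** *Every run satisfies $\sum_j\pi_j(1-KX_j)\le\delta J$.*

*Proof.* We have $Q_{j+1}^2\le Q_j^2+2Q_j(KX_j-1)+(KX_j-1)^2$. Summing from $Q_1=0$ yields
$$2\sum_jQ_j(1-KX_j)\le\sum_j(KX_j-1)^2=J+(K-2)K\sum_jX_j\le2KJ .$$
The last step uses $K\sum_jX_j\le KM\le2J$. Now multiply by $\delta/(2K)$. □

These estimates combine into a comparison with an arbitrary competitor.

**Proposition 1.** *For every score $f$ and every $\gamma$-safe algorithm $q^*$,*
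$$\sum_{j=1}^J\mathbb E\sum_iq^*(i\mid t)\,f(t,h^j,i)\;\le\;K\sum_{j=1}^J\mathbb E\bigl[X_j\,f(t,h^j,i_j)\bigr]+3\delta J .$$

*Proof.* By Definition 1, every release $o$ with index $i$ and every probability vector $\lambda$ satisfy
$$\sum_{t\in per(o)}\mu(t)\,q^*(i\mid t)\;\lambda\cdot a(t)\le0 .$$
The law of $\lambda$ in (4) is the same for all $t\in per(o)$, so we may average this inequality over $\lambda$. Drop the positive part in (4), and use $\pi_j\ge0$ and $\sum_iq^*(i\mid t)\le1$. We obtain
$$\mathbb E\sum_iq^*(i\mid t)f(t,h^j,i)\le\mathbb E\sum_iq^*(i\mid t)G_j(t,i)+\mathbb E\,\pi_j .$$
Sum over $j$. By Lemma 5 and then Lemma 4, the sum of the right sides is at most
$$\delta J+K\sum_j\mathbb E\,G_j(t,i_j)+\sum_j\mathbb E\,\pi_j
\le2\delta J+K\sum_j\mathbb E\bigl[X_jf(t,h^j,i_j)\bigr]+\mathbb E\sum_j\pi_j(1-KX_j).$$
Lemma 6 bounds the last term by $\delta J$. □

**Corollary 1.** *With $f(t,h,i)=u(t,i)$, the average utility of $a_{decoy}$ is at least $\mathrm{OPT}_\gamma-4\delta$.*

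*Proof.* The average utility equals $\frac1M\sum_j\mathbb E[X_ju(t,i_j)]$. By Proposition 1 and (2), this is at least $\theta(\mathrm{OPT}_\gamma-3\delta)\ge\mathrm{OPT}_\gamma-4\delta$. □

### 5.2 Comparison Without a Utility Measure

Proposition 1 allows the score to depend on the history. We use this freedom to let each table learn a score that is suited to majority comparisons.

**Proposition 2.** *Let $K=2$, and assume in addition to (1) that $J\ge49\ln(n+1)/\delta^2$. There is a score for which $a_{decoy}$ satisfies*
$$\Pr[i^*<i]-\Pr[i<i^*]\le9\delta$$
*against every $\gamma$-safe algorithm, in the experiment of Theorem 2.*

*Proof.* For $y,z\in\mathbb R^{n+1}$, put
$$A(y,z)=\sum_{i,i'}y(i)\,z(i')\,\mathrm{sign}(i'-i).$$
This form is bilinear and antisymmetric, and $|A(y,z)|\le\|y\|_1\|z\|_1$. For probability vectors, it is the probability that $y$ gives the better index minus the probability that $z$ does. Let $e_i$ denote the $i$th unit vector.

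*The score.* Let $y_1$ be uniform on $\{1,\dots,n+1\}$, and let $\beta=\delta/49$. Along a history, define
$$\begin{aligned}
z_j&=2X_j\,e_{i_j}+(1-2X_j)\,e_{n+1},\\
d_j(i)&=A(e_i,z_j)-A(e_i-z_j,\,y_j),\\
y_{j+1}(i)&=y_j(i)\bigl(1+\beta d_j(i)\bigr).
\end{aligned}$$
Note that $\|z_j\|_1\le3$. If $y_j$ is a probability vector, then $|d_j(i)|\le7$, and antisymmetry gives $\sum_iy_j(i)d_j(i)=0$. By induction, every $y_j$ is a positive probability vector. It depends only on $h^j$, so we may set
$$f(t,h^j,i)=\tfrac12A(e_i-e_{n+1},\,y_j)\in[0,1].$$

*A bound for every history.* Use $y_{J+1}(i)\le1$, together with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For every $i$,
$$\sum_jd_j(i)\le\frac{\ln(n+1)}\beta+49\beta J\le2\delta J .\tag{6}$$

*The comparison.* Let $q_t^*$ be the competitor's distribution on $\{1,\dots,n+1\}$ for input $t$. The coordinates of $q_t^*$ and of $z_j$ each sum to one. Hence
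$$A(q^*_t-z_j,\,y_j)=2\Bigl(\sum_{i\le n}q^*(i\mid t)f(t,h^j,i)-2X_jf(t,h^j,i_j)\Bigr).$$
By Proposition 1, the expected sum of these quantities is at most $6\delta J$. Averaging (6) over $i\sim q_t^*$ therefore gives
$$\mathbb E\,A(q_t^*,\bar z)\le8\delta,\qquad\text{where }\bar z=\frac1J\sum_jz_j .$$
Given the table and the whole history, the index returned by $a_{decoy}$ has distribution $\theta\bar z+(1-\theta)e_{n+1}$. The competitor's advantage is thus at most $8\delta\theta+(1-\theta)\le9\delta$. □

### 5.3 $a_{decoy}$ vs. $a_{safe}$ and $a_{jump}$

The algorithm $a_{safe}$ of [1] returns the first generalization whose disclosure set satisfies the privacy property. A $k$-jump algorithm checks the permutation set first, and skips ahead if that check succeeds while the disclosure set fails. Neither has a guarantee like Corollary 1, even for two functions.

**Proposition 3.** *For every rational $\gamma\in(0,1/10]$, there is a 2-diversity instance with a uniform prior, $n=2$ and $u\equiv1$, such that $\mathrm{OPT}_\gamma=1$, while $a_{safe}$ and all $k$-jump algorithms have average utility below $9\gamma$.*

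*Proof.* Let one value $s$ occupy a fraction $\rho=(1-\gamma)/2$ of the records, and let all other values be distinct. The function $g_1$ forms $d$ triples and one group containing everyone else. The function $g_2$ forms a single group. Always using $g_2$ is $\gamma$-safe, so $\mathrm{OPT}_\gamma=1$.

For large $N$, the generalization $g_1(t)$ is 2-diverse exactly when every triple contains $s$ at most once. As $N\to\infty$, the probability $\phi$ of this event tends to $\kappa^d$, where $\kappa=(1-\rho)^2(1+2\rho)\in(1/2,1)$. Choose $d$ with $\kappa^d\in[4\gamma,8\gamma]$, and then choose $N$ large enough that $3\gamma<\phi<9\gamma$.

All the algorithms in question use $g_1$ exactly on this event, so the disclosure set for $g_2$ is its complement. On the event, a given member of a triple has value $s$ with probability at most $1/3$, by symmetry. On the complement, this probability is therefore at least $(\rho-\phi/3)/(1-\phi)>1/2$. Hence $g_2$ is never used, and the average utility is $\phi$. □

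## 6 Computational Complexity

### 6.1 Sampling the Levels Exactly

We construct three procedures at each level:

- $\mathrm{History}_j(t)$ samples from $D_j(\cdot\mid t)$.
- $\mathrm{Index}_j(t)$ samples from $p_j(\cdot\mid t)$.
- $\mathrm{Table}_j(o)$ samples $t\in per(o)$ with probability proportional to $\mu(t)p_j(i\mid t)$, where $i$ is the index of $o$.

A *step* is one operation on the instance, one evaluation of the score, one uniform choice or coin with known rational bias, or the setting up and solving of one committee whose members are given.

**Lemma 7.** *The three procedures at level $j$ can be implemented exactly. On every argument, they use at most $B^j$ steps in expectation, where $B=O(K^3r)$.*

*Proof.* Level 1 is immediate. Suppose that level $j$ is implemented with expected cost at most $L\ge1$ per call. All calls below use fresh randomness.

*Committees and histories.* To draw a member of a level-$j$ committee for $o$, call $\mathrm{Table}_j(o)$ and then call $\mathrm{History}_j$ on the result. A committee therefore costs $O(rL)$. So do a trial and $\mathrm{History}_{j+1}$.

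*A coin of bias $b_j(t,i)$.* Draw $h$ and $\lambda$ as in (4). Return 1 with probability $\gamma(f(t,h,i)-\pi(h)-\lambda\cdot a(t))_+$, and 0 otherwise. Call this procedure $\mathrm{Vote}_j(t,i)$. It costs $O(rL)$.

*Indices.* Define $\mathrm{Race}_j(t)$ by repeating the following until it returns:

1. Draw $i$ using $\mathrm{Index}_j(t)$.
2. With probability $1/(K+1)$, return $(i,1)$.
3. Otherwise, call $\mathrm{Vote}_j(t,i)$. If the result is 1, return $(i,0)$.

One iteration returns the index $i$ with probability
$$\frac{p_j(i\mid t)\,(1+Kb_j(t,i))}{K+1}.$$
It therefore stops with probability $Z_j(t)/(K+1)\ge1/(K+1)$. By (5), the first component of the result has law $p_{j+1}(\cdot\mid t)$, which implements $\mathrm{Index}_{j+1}$. Moreover, the second component equals 1 with probability exactly $1/Z_j(t)$. The iterations are independent and identically distributed, so Wald's identity bounds the expected cost by $O(KrL)$.

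*Tables.* Draw $t$ using $\mathrm{Table}_j(o)$, and generate two bits independently given $t$. The first bit is 1 with probability $1/(K+1)$, and otherwise equals $\mathrm{Vote}_j(t,i)$. The second bit is the second component of $\mathrm{Race}_j(t)$. Return $t$ if both bits are 1, and start again otherwise.

The probability of keeping $t$ is
$$\frac{1+Kb_j(t,i)}{(K+1)\,Z_j(t)}=\frac{p_{j+1}(i\mid t)}{(K+1)\,p_j(i\mid t)}\ge\frac1{(K+1)^2}.$$
This implements $\mathrm{Table}_{j+1}$ exactly. By Wald's identity, its expected cost is $O(K^3rL)$. □

Choose $r$ within a constant factor of its bound in (1). Then $B\le C_0K^5\ln(m+1)$, where $C_0\ge1$ depends only on $\delta$, $\gamma$ and $H$. Put $J'=J+1$. Since $x^{J'}\le (J')!\,\exp(x)$ for $x\ge0$, the expected number of steps of $a_{decoy}$ is at most a constant times
$$B^{J'}\le\bigl(C_0K^5J'\bigr)^{J'}(m+1).\tag{7}$$

A committee is solved in time polynomial in $r$, $m$ and the length of its entries. Rational coins and uniform choices can be generated exactly from fair bits in expected polynomial time.

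*Proof of Theorem 1.* Take $f=u$, $\delta=1/\lceil4/\varepsilon\rceil$ and $K=\max\{2,\lceil\sqrt{\ln n}\,\rceil\}$. Let $J$ be the least value allowed by (1). Theorem 3 gives safety, and Corollary 1 gives the utility bound.

For $n$ above a threshold depending only on $\varepsilon,\gamma,H$, we have
$$J'\le\frac{3\ln n}{\delta\gamma\ln\ln n},\qquad C_0K^5J'\le(\ln n)^4 .$$
The right side of (7) is then at most $n^{12/(\delta\gamma)}(m+1)$. For smaller $n$, it is at most $C(\varepsilon,\gamma,H)(m+1)$. Multiplying by the time per step gives the claimed bound. □

*Proof of Theorem 2.* Take $K=2$ and $\delta=1/\lceil9/\varepsilon\rceil$. Use the score of Proposition 2, with the least admissible $J$. Theorem 3 and Proposition 2 give safety and the comparison.

Here $J=O(\log n)$, so (7) is $n^{O(\log\log n)}(m+1)$. It remains to bound the cost of the score. Each update of $y_j$ at most squares a common denominator and multiplies it by the integer $1/\beta$. Scores therefore have length $O(2^J\log n)=n^{O(1)}$ and can be computed in time $n^{O(1)}$. □

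When $n,\varepsilon,\gamma$ and $H$ are all fixed, $B^{J'}$ is polylogarithmic in $m$. For $l$-diversity with $|S|\le N$, the algorithm then examines only $(\log N)^{O(1)}$ tables in expectation, although a permutation set may contain $N!$ of them.

### 6.2 Lower Bounds

Call an algorithm *generic* if it works for every finite set $T$ and arbitrary maps $g_i$, and learns about the instance only through the four operations of Section 3.2. The algorithm $a_{decoy}$ is generic. The bounds below concern this class, and do not exclude faster methods for a particular privacy property.

We use the following result [14, Theorem 2]. Let $\xi\le0.01$ and $\log^4|V|\le\Delta\le|V|^\xi$. Consider bipartite graphs with vertex set $V$ and maximum degree $\Delta$. A randomized algorithm that approximates the maximum matching size from below within $\xi|V|$, with probability at least $0.51$, needs $\Delta^{\Omega(1/\xi)}$ adjacency-list queries.

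**Theorem 4.** *Consider generic algorithms that are safe on every instance, and measure their cost by the expected number of operations on a worst-case input.*

- *(a) Fix $\varepsilon=\gamma\le1/300$. Guaranteeing average utility $\mathrm{OPT}_\gamma-\varepsilon$ costs $n^{\Omega(1/\varepsilon)}$ for infinitely many $n$, even when $m=2$ and $H=1$.*
- *(b) Fix $\varepsilon<1$. Guaranteeing average utility $\mathrm{OPT}_0-\varepsilon$ costs at least $(1-\varepsilon)|T|$, even when $n=m=H=1$.*

*Proof.* In both parts, $\mu$ is uniform and $u\equiv1$.

(a) Take a bipartite graph as above, with maximum matching size $\nu$. Let $T=V\times\{0,1\}$, and join $(v,0)$ to $(v',1)$ whenever $vv'$ is an edge. The new graph consists of two copies of the original, so its maximum matching size is $2\nu$.

Give this edge the color $(b,b')$ if $v'$ is the $b$th neighbor of $v$ and $v$ is the $b'$th neighbor of $v'$. This is a proper edge coloring with $n=\Delta^2$ colors. Let $g_i(t)$ be the edge of color $i$ at $t$, or $\{t\}$ if there is no such edge. Use the two tests
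$$c_s(v,s')=\mathbf 1[s'=s]-\tfrac12-\varepsilon,\qquad s\in\{0,1\}.$$
Every operation can be simulated with $O(1)$ adjacency-list queries.

Releasing the edges of a maximum matching is $\varepsilon$-safe, so $\mathrm{OPT}_\varepsilon\ge2\nu/|V|$.

Conversely, a safe algorithm $q$ never releases a singleton. If it releases an edge from its two endpoints with probabilities $p$ and $p'$, safety forces $\min(p,p')\ge(\frac12-\varepsilon)(p+p')$. These minima form a fractional matching in a bipartite graph, so their sum is at most $2\nu$. Hence $(1-2\varepsilon)U(q)\le2\nu/|V|$.

An algorithm with the stated guarantee therefore satisfies
$$\bigl|U(q)-2\nu/|V|\bigr|\le2\varepsilon .$$
Running it on $O(\varepsilon^{-2})$ random tables estimates $U(q)$ within $\varepsilon$ with probability at least $0.9$. Abort if the total cost exceeds ten times its bound in expectation. After shifting the estimate downward, we approximate $\nu$ from below within $3\varepsilon|V|$, with probability at least $0.8$. The cited theorem gives a cost of $\Delta^{\Omega(1/\varepsilon)}=n^{\Omega(1/\varepsilon)}$ for large $\Delta$.

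(b) Let $g_1$ be constant. In the first instance, the only test equals $1/|T|$ everywhere, so a safe algorithm never discloses. In the second, change the test to $-1$ at one uniformly chosen table. Always disclosing is then safe, so $\mathrm{OPT}_0=1$.

Runs on the two instances agree until the test is evaluated at the chosen table. If the cost on the first instance is $L$, this happens with probability at most $L/|T|$. Hence $L/|T|\ge1-\varepsilon$. □

## 7 Other Privacy Requirements

### 7.1 Nonlinear Properties

When the number of sensitive values is fixed, Theorem 1 covers convex requirements on the adversary's belief about each individual.

**Corollary 2.** *Fix $S$, $\varepsilon>0$ and a set $\mathcal P$ of distributions on $S$. Fix a nonempty closed convex set $\mathcal P'$ contained in the interior of $\mathcal P$, relative to the simplex. There is an algorithm with expected time $\mathrm{poly}(n,N,\tau)$ under which, after any release, every individual's posterior lies in $\mathcal P$. Its average utility is at most $\varepsilon$ below that of any algorithm that keeps these posteriors in $\mathcal P'$.*

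*Proof.* Let $E$ be the closure of the complement of $\mathcal P$. It is compact and disjoint from $\mathcal P'$. For each $z\in E$, strict separation gives a rational affine function that is positive at $z$ and negative on $\mathcal P'$. Scale it to take values in $[-1,1]$ on the simplex.

By compactness, there is a finite family of these functions such that some member is positive at each point of $E$. All members are at most $-\gamma$ on $\mathcal P'$, for some constant $\gamma>0$.

For each member and each individual $x$, define a test by evaluating the member at the point mass on $t(x)$. This gives $O(N)$ tests. Safety for these tests puts all posteriors in $\mathcal P$, and any algorithm whose posteriors lie in $\mathcal P'$ is $\gamma$-safe. Apply Theorem 1. □

Examples include entropy $l$-diversity [7], compared with entropy $l'$-diversity for any fixed $l'>l$, and $t$-closeness [8] to a fixed reference distribution, compared with any smaller threshold.

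### 7.2 Protecting the Decision to Disclose Nothing

An adversary may also learn from seeing $\emptyset$. Call an algorithm *fully $\gamma$-safe* if it is $\gamma$-safe and the inequality of Definition 1 also holds for $\emptyset$, with $per(\emptyset)=T$. Summing over all outputs shows that such an algorithm can exist only if $\mathbb E_\mu c_\alpha\le-\gamma$ for every test.

**Corollary 3.** *Fix $\varepsilon,\gamma\in(0,1]$ and $H$, and assume that $\mathbb E_\mu c_\alpha\le-\gamma$ for all $\alpha$. There is a fully $0$-safe algorithm with expected time $\mathrm{poly}(n,m,\tau)$ whose average utility is at most $2\varepsilon$ below that of every fully $\gamma$-safe algorithm.*

*Proof.* We may take the parameters to be rational. Add a constant function $g_{n+1}$ with $u(t,n+1)=0$. Put $\eta=\varepsilon\gamma/(2H)$, and apply Theorem 1 with utility $u'=1-\eta+\eta u$ and accuracy $\eta\varepsilon$. Let the resulting algorithm have average $u$-utility $U$, and let it return $\emptyset$ with probability $\zeta$.

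A fully $\gamma$-safe algorithm of utility $U^*$ becomes a competitor when its output $\emptyset$ is replaced by $g_{n+1}$. One such algorithm exists, because always returning $\emptyset$ qualifies. For each of them,
$$(1-\eta)(1-\zeta)+\eta U\ge1-\eta+\eta U^*-\eta\varepsilon .$$
This gives $U\ge U^*-\varepsilon$. Since the left side is at most $1-\zeta$, it also gives $\zeta\le2\eta$.

The final algorithm returns $\emptyset$ immediately with probability $\varepsilon$. Otherwise it runs the algorithm above and reports $g_{n+1}$ as $\emptyset$. This loses at most $\varepsilon$ more utility, and all other releases remain safe.

Three cases lead to $\emptyset$: the immediate return, the release of $g_{n+1}$, and the inner algorithm's own $\emptyset$. Their contributions to the sum for any test are at most $-\varepsilon\gamma$, $0$ and $H\zeta$, respectively. The total is nonpositive, since $H\zeta\le\varepsilon\gamma$. □

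## 8 Conclusion

For bounded linear privacy tests and a samplable prior, a public algorithm need not enumerate disclosure sets. Secret decoys give exact safety in expected polynomial time, with average utility within any fixed $\varepsilon$ of the best achievable under any fixed privacy margin. The same construction gives an approximate majority winner when only the order of the generalizations is known.

The running times are far from practical, and the utility guarantees are averages under the adversary's prior. Three questions remain open. Can utility be optimized for a distribution of real tables that differs from this prior? Can the majority winner be computed in time polynomial in $n$? For $\varepsilon=\gamma$, where does the best exponent lie between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$?
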